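# Unimodality of the Fiedler Vector and Ascent Algorithms on Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the local maxima of the lowest Laplacian eigenvectors of the Erdős–Rényi graph with mean degree $(1+\epsilon)\log n\le d\le n^{o(1)}$. With its tallest spike pointing upward, the $j$th eigenvector has a number of local maxima that is bounded in probability. Unless a power of $d$ is comparable to $n/\log n$, this number is at most $j-1$ with high probability. In particular, the Fiedler vector is then unimodal, and steepest ascent reaches its maximum from every vertex in $O(\log n)$ steps. When $d=O(\log n)$, the number is exactly $j-1$, and the arithmetic condition is necessary. We also give a local algorithm that maximizes, in $O(d\log n)$ expected steps, every $k$-smooth function whose maximum exceeds its mean by a fixed fraction of its range. For these graphs, the results answer a question of Pydi, Jog and Loh.

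## 1 Introduction

Pydi, Jog and Loh [12] proposed band-limited functions as a graph counterpart of the smooth functions of continuous optimization. They studied walks that look for the maximum of a *$k$-smooth* function, meaning a combination of the first $k$ Laplacian eigenvectors. Their hitting time bounds are exponential in the diameter, and are at least of order $n$ on a sparse random graph with $n$ vertices. Whether smoothness helps an ascent method depends on the local optima of these functions. They asked for a description of this landscape, and singled out the case $k=2$ on Erdős–Rényi graphs as already difficult.

We give such a description when the mean degree satisfies $(1+\epsilon)\log n\le d\le n^{o(1)}$. This range includes the value $d=1.1\log n$ used in the experiments of [12]. The $j$th eigenvector $u_j$ has a spike at a vertex $v_j$ of small degree, and we orient it so that the spike is positive. Call $d$ *nonresonant* if

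$$\rho_n:=\min_{r\in\mathbb N}\Big|\log\frac{d^{\,r}\log n}{n}\Big|\longrightarrow\infty .$$

This is the typical case. For $d=b\log n$ with $b$ in a compact interval, the values of $b$ with $\rho_n\le C$ have measure $O(C/\log\log n)$. For fixed $j$ and $k$, we prove the following.

- The number of local maxima of $u_j$ is always bounded in probability (Theorem 1).
- If $d$ is nonresonant, then with high probability all local maxima of $u_j$ lie in $\{v_2,\dots,v_j\}$. If also $d=O(\log n)$, each of these $j-1$ vertices is a local maximum (Theorem 2).
- If $d=O(\log n)$ and $\rho_n$ is bounded, another local maximum appears with probability bounded away from zero (Theorem 3).
- If $d$ is nonresonant, steepest ascent maximizes the Fiedler vector $u_2$ from every start in $O(\log n)$ steps (Theorem 4).
- For every $d$ in the range, steepest ascent with random walk restarts maximizes every peaked $k$-smooth function in $O(d\log n)$ expected steps (Theorem 5).

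Localization does not imply these statements. For instance, $-u_2$ is just as localized as $u_2$, but Theorem 2 shows that its number of local maxima tends to infinity for nonresonant $d=O(\log n)$. In that regime the landscape is decided by entries of size $n^{-1+o(1)}$, and an accidental maximum must be excluded at each of $n$ vertices. Our main tool is a variance inequality for the truncations $\min(u_j,h)$. It shows that being a local maximum is, up to a constant factor, no more likely than having minimum degree.

Section 2 sets up the problem and reviews earlier work, and Section 3 states the algorithms. Section 4 contains the theorems and their proofs. Section 5 lists what remains open.

**Notation:** We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf 1_S$ for an indicator vector, $f_S$ for a restriction, and $J$ for the all-ones matrix. The mean and variance of a vector refer to a uniformly random coordinate, and $f_\pm=\max(\pm f,0)$. Constants $c,C>0$ may depend on $\epsilon$ and on other fixed parameters. "Whp" means with probability tending to one, and $O_P,o_P$ denote bounds in probability.

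## 2 Background and Problem Setup

Let $G$ be a graph on a set $V$ of $n$ vertices, with adjacency matrix $A$ and degree matrix $D$. A vertex $x$ has degree $d_x$, neighborhood $N(x)$, and ball $B_i(x)$ of radius $i$. It is a *local maximum* of $f:V\to\mathbb R$ if $f(x)\ge f(y)$ for all $y\in N(x)$.

### 2.1 Smooth Graph Functions

The Laplacian $L=D-A$ has eigenvalues $0=\lambda_1\le\lambda_2\le\cdots$ and orthogonal eigenvectors $u_1=\mathbf 1,u_2,\dots$.

**Definition 1.** A function $f$ is *$k$-smooth* if it lies in the span of $u_1,\dots,u_k$. It is *$\delta$-peaked* if $\max f-\operatorname{mean}f\ge\delta(\max f-\min f)$.

At least one of $f$ and $-f$ is always $\frac12$-peaked.

### 2.2 Local Search Algorithms

A local algorithm moves along edges, and sees the values of $f$ at its current vertex and at the neighbors of that vertex. Its hitting time $T_{hit}$ is the number of moves made before it first visits a global maximum.

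Several earlier results are close to ours. Fiedler [7] showed that $\{u_2\ge h\}$ is connected for $h\le0$, but local maxima concern positive levels. Steinerberger [14] studied greedy descent on the positive ground state of the Laplacian pinned at one vertex. There the eigenvalue equation itself rules out spurious minima. Dekel, Lee and Linial [5] studied the nodal domains of eigenvectors of random graphs, which depend only on signs.

For sparse Erdős–Rényi graphs, Kolokolnikov, Osting and von Brecht [10] found the asymptotics of $\lambda_2$, and Rivier [13, Chapter 3] matched the smallest eigenvalues with vertices of small degree. Hata and Nakao [9] explained the localization of Laplacian eigenvectors perturbatively, and Alt, Ducatez and Knowles [3] proved localization at the edge of the adjacency spectrum. We claim no novelty for the localization picture of Section 4.1, which we prove in the form we need.

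We also borrow three techniques: leave-one-out analysis of eigenvectors [1], the Green function recursion on a tree [2], and the counting of walks by shape [8].

### 2.3 Sparse Random Graphs

From now on $G\sim G(n,p)$ and $d=np$, where for a fixed $\epsilon>0$,

$$d\ge(1+\epsilon)\log n,\qquad \log d=o(\log n).\tag{1}$$

Let $\pi_\ell=\mathbb P(d_x=\ell)$, and let $m$ be the least integer with $n\sum_{\ell\le m}\pi_\ell\ge1$. Put $\Delta=d-m$ and $\theta=\log(d/m)$. Stirling's formula gives $\Delta-m\theta=(1+o(1))\log n$, and hence

$$m\asymp d,\qquad \Delta\asymp\sqrt{d\log n},\qquad \theta\asymp\Delta/d,\qquad \Delta\ge(1+c)\log n.\tag{2}$$

Thus $\theta=O(1)$ and $\theta^2d\asymp\log n$. By passing to subsequences, we may assume that either $\theta\to0$ or $\theta\asymp1$. The second case is $d=O(\log n)$.

Since $\pi_{\ell+1}/\pi_\ell=(1+O(p))\,d/(\ell+1)$ for $\ell\le 3d$, we have

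$$n\pi_\ell\le C\theta e^{\theta(\ell-m)}\qquad(\ell\le3d),\tag{3}$$

with a matching lower bound when $|\ell-m|=O(1/\theta)$.

Call a vertex *$t$-low* if its degree is at most $m+t/\theta$. For fixed $t$, the number of such vertices has mean of order $e^t$. Each of its factorial moments is at most $1+o(1)$ times the corresponding power of the mean, as one sees by ignoring the edges among the chosen vertices. So this number has bounded moments, and the $k$ smallest degrees are $m+O_P(1/\theta)$.

The following standard facts hold whp.

- **(G1)** $\|A-pJ\|\le C\sqrt d$. See [6] and [11, Theorem 5.2].
- **(G2)** All degrees lie in $[m-\sqrt d/4,\,3d]$. For fixed $\delta>0$, at most $n^{1-c(\delta)}$ vertices have $|d_y-d|>\delta\Delta$. This follows from (3) and Chernoff's bound.
- **(G3)** Every interval of length $\sqrt d/(\log n)^{1/4}$ contains the degrees of only $o(n)$ vertices. Indeed, the expected number of pairs with degrees this close is $o(n^2)$.
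- **(G4)** $cd^i\le|B_i(y)|\le Cd^i$ for all $y$ and all $i$ with $d^i\le n$. This follows from (G2) and Chernoff's bound for the successive layers of a breadth-first search.

We often delete a vertex $x$, and then always write $H=G-x$ and $N=N(x)$. The graph $H$ is independent of $N$. Given $d_x=\ell\le3d$, we may treat $N$ as $\ell$ independent uniform vertices of $H$, since such a sample has no repetition with probability $1-o(1)$. By (3), a statement that holds whp given $d_x=\ell$, whenever $|\ell-m|=O(1/\theta)$, holds whp at all $t$-low vertices simultaneously.

## 3 Algorithms

### 3.1 Steepest Ascent

> **Algorithm 1.** Start at any vertex. While some neighbor has a larger value, move to a neighbor of largest value.

### 3.2 Steepest Ascent with Restarts

> **Algorithm 2.** Start at any vertex, and let $r_0=\lceil5\log n/\log d\rceil$. Repeat the following, recording the best vertex seen.
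> 1. Take $r_0$ steps of the simple random walk.
> 2. Move to a neighbor of largest value, $r_0$ times in succession.

Unlike the Laplacian walk of [12], neither algorithm needs $k$ or any spectral information.

## 4 Theoretical Analysis

### 4.1 Localization

Put $\bar A=A-pJ$ and $M=D-\bar A=L+pJ$. The matrix $M$ agrees with $L$ on $\mathbf 1^\perp$, and $M\mathbf 1=d\mathbf 1$. Using (3), fix $\eta\in(0,\frac12)$ so small that the expected number of vertices of degree at most $m+\eta\Delta+1$ is at most $n^{0.009}$. Define

$$S=\{y:d_y\le m+\eta\Delta\},\qquad U=V\setminus S,\qquad I=[m-\sqrt d,\,m+\sqrt d].$$

For $\lambda\in I$, let $R=R(\lambda)$ be the inverse of the $U\times U$ block of $M-\lambda$, extended by zero. For $s,s'\in S$, let

$$\omega_s=\mathbf 1_s+R\bar A\mathbf 1_s,\qquad K_{s's}=\big((M-\lambda)\omega_s\big)(s').$$

The vector $(M-\lambda)\omega_s$ vanishes on $U$, and $K$ is the Schur complement of the $U\times U$ block. By (G1),

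$$\|R\|\le\frac C\Delta,\quad \|R\bar A\|\le\frac C{\sqrt{\log n}},\quad K_{ss}=d_s-\lambda+O(1/\theta),\quad \partial_\lambda K_{ss}=-\|\omega_s\|^2=-1-o(1).\tag{4}$$

The off-diagonal part of $K$ has norm $O(\sqrt d)$. When $|d_s-m|\le\sqrt d/2$, the function $K_{ss}$ has a unique zero $\nu_s=d_s+O(1/\theta)$ in $I$. Block elimination shows that $(M-\lambda)f=g$ implies

$$f=\sum_{s\in S}f(s)\omega_s+Rg,\qquad (Kf_S)(s)=\langle\omega_s,g\rangle.\tag{5}$$

Define the *exceptional set*

$$\mathcal E=\Big\{y:\ \sum_{s\in S}\sup_{\lambda\in I}\big(|\omega_s(y)|+|\partial_\lambda\omega_s(y)|\big)>n^{-1/3}\Big\}\supseteq S.$$

The expansion $R(\lambda)=\sum_i(\lambda-m)^iR(m)^{i+1}$ shows that the sum in this definition, as a vector indexed by $y$, has norm at most $C|S|$. Whp $|S|\le n^{0.01}$, and then $|\mathcal E|\le n^{0.7}$.

A superscript $H$ denotes the same objects for $H=G-x$, with the same $p,m,\Delta$. Whp the bounds above hold for all $x$ at once. In first moment computations we count only graphs $H$ that satisfy them. For every $f:V\to\mathbb R$, we have on $V\setminus\{x\}$

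$$(M^H-\lambda)f=(M-\lambda)f+(f(x)-f)\mathbf 1_N-pf(x)\mathbf 1.\tag{6}$$

**Lemma 1 (Decoupling).** *Whp every $x\in S$ satisfies $N\cap\mathcal E^H=\emptyset$. Moreover, $|K_{xs}|\le n^{-0.3}$ and $|K_{ss}-K^H_{ss}|\le n^{-0.3}$ for all $s\in S\setminus\{x\}$ and $\lambda\in I$.*

*Proof.* The expected number of $x\in S$ for which $N$ meets $\mathcal E^H$ is at most $n^{0.009}\cdot Cdn^{-0.3}=o(1)$. For every other $x\in S$ we have $S^H=S\setminus\{x\}$.

Extend $f=\omega_s^H$ by $f(x)=0$. By (6), the vector $(M-\lambda)f$ equals $K^H_{\cdot s}$ on $S^H$ and $f\mathbf 1_N$ on $U$. At $x$ it equals $p\sum f-\sum_Nf$. Since $f_S=\mathbf 1_s$, equations (4) and (5) give

$$K_{xs}=p\sum f-\sum_Nf+o(\|f_N\|),\qquad K_{ss}=K_{ss}^H+o(\|f_N\|).\tag{7}$$

Finally, $|f|\le n^{-1/3}$ on $N$, and $|p\sum f|\le2p\sqrt n$. ∎

**Lemma 2 (Separation).** *Fix $t$. Whp, distinct $t$-low vertices $x,s$ satisfy $|\nu_x-\nu_s|\ge d^{-3}$, and $d_x<d_s$ implies $\nu_x<\nu_s$. If $\theta\to0$, the probability that some such pair has $|\nu_x-\nu_s|\le\delta/\theta$ is at most $C_t\delta+o(1)$.*

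*Proof.* Let $x$ be $t$-low, and let $\lambda\in I$ depend only on $H$. In this proof write $R=R^H(\lambda)$, $f=\omega_x$ and $b=(1-f)\mathbf 1_N$. By (6), $f=R(b-p\mathbf 1)$ on $U$. Also $K_{xx}=\sum b-\lambda+O(p\sqrt n)$.

Since $\sum_{y,z}R_{yz}^2\le n$, whp $|R_{yz}|\le n^{-1/3}$ for distinct $y,z\in N$. Hence $(1+R_{yy})b(y)=1+O(dn^{-1/3})$ on $N$, and

$$K_{xx}(\lambda)=\sum_{y\in N}\frac1{1+R_{yy}}-\lambda+O(n^{-0.3}).\tag{8}$$

Schur's formula gives $1/R_{yy}=d_y^H-\lambda+O(1/\theta)$ for $y\notin S^H$.

Take $\lambda=\nu_s^H$, where $s$ is a $t$-low vertex of $H$. The expected number of choices of $s$ is bounded. By Lemma 1 and (4), $|K_{xx}(\lambda)|\le2|\nu_x-\nu_s|+O(n^{-0.3})$. Condition on all elements of $N$ but one, called $y$. For the right side of (8) to be $O(d^{-3})$, the degree $d_y^H$ must lie in a given interval of length $O(1/\theta)$. By (G3), this has probability $o(1)$.

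Next, each term of the sum in (8) is at least $\frac12$. Along a fixed sequence of samples, only $O(1+\delta/\theta)$ values of $d_x$ can therefore make the right side of (8) at most $3\delta/\theta$ in absolute value. Each has $n\pi_{d_x}\le C_t\theta$. This proves the last claim.

Finally, (8) at $\lambda=m$, together with (G2), gives $\nu_x=d_x-m/\Delta+o_P(1/\theta)$. The claim about order follows directly if $\theta\asymp1$, and follows from the last claim if $\theta\to0$. ∎

Let $v_2,v_3,\dots$ list the vertices for which $\nu_s$ is defined, in increasing order of $\nu_s$. By Lemma 2, for fixed $k$, whp $v_2,\dots,v_k$ have the $k-1$ smallest degrees, in order.

**Lemma 3 (Localization).** *Fix $j\ge2$. Whp $\lambda_j$ is simple and equals $\nu_{v_j}+O(n^{-0.29})$. For $s\in S\setminus\{v_j\}$ we have $|K_{ss}(\lambda_j)|\ge d^{-3}/2$, and $K_{ss}(\lambda_j)<0$ exactly when $s\in\{v_2,\dots,v_{j-1}\}$. With the normalization $u_j(v_j)=1$, we have $\|u_j-\mathbf 1_{v_j}\|=o(1)$.*

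*Proof.* The $U\times U$ block of $M-\lambda$ is positive definite. So the number of eigenvalues of $M$ below $\lambda\in I$ equals the number of negative eigenvalues of $K(\lambda)$. By Lemma 1, $K$ is within $n^{-0.29}$ of its diagonal in norm. Lemma 2 and (4) now give the claims about $\lambda_j$ and $K_{ss}$.

By (5), $K(\lambda_j)(u_j)_S=0$. This forces the restriction of $u_j$ to $S\setminus\{v_j\}$ to have norm $o(|u_j(v_j)|)$. The first identity in (5) finishes the proof. ∎

We use this normalization from now on.

### 4.2 Deleting a Vertex

Fix $j$, and write $u=u_j$, $v=v_j$ and $\lambda=\lambda_j$. Put

$$\sigma=\|u\|_1/n\ge1/n,\qquad \zeta=\|u_{S\setminus\{v\}}\|.$$

For $x\ne v$, define

$$w=\omega_v^H(\nu_v^H),\qquad b=(u(x)-u)\mathbf 1_N,\qquad \beta=|u(x)|+\|b\|+\zeta.$$

The vector $w$ depends only on $H$ and $v$. With probability close to one for large $t$, the vertex $v$ is among the $t$-low vertices of $H$, whose expected number is bounded. After a union bound over these candidates, we may treat $w$ as independent of $N$.

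**Lemma 4 (Leave-one-out approximation).** *Whp, for every $x\ne v$, we have $u=w+R^H(\lambda)b+e$ on $V\setminus\{x\}$, where $\|e\|\le Cd\beta$ and $|e|\le n^{-0.3}\beta$ outside $\mathcal E^H$.*

*Proof.* By (6), $(M^H-\lambda)u=b-pu(x)\mathbf 1$. Since $S^H\subseteq S\cup N$, we have $\|u_{S^H\setminus\{v\}}\|\le C\sqrt d\,\beta$. Row $v$ of the second identity in (5) gives $|K_{vv}^H(\lambda)|\le Cd\beta$, so $|\lambda-\nu_v^H|\le Cd\beta$. The first identity in (5) gives

$$e=\big(\omega_v^H(\lambda)-w\big)+\sum_{s\in S^H\setminus\{v\}}u(s)\,\omega_s^H(\lambda)-pu(x)R^H\mathbf 1.$$

Both bounds follow from (4) and the definition of $\mathcal E^H$. ∎

**Lemma 5 (Values at vertices of small degree).** *Whp $\zeta\le n^{0.04}\sigma$, and every $x\in S\setminus\{v\}$ satisfies $|\sum w|\le n^{0.6}\sigma$ and*

$$K_{xx}(\lambda)\,u(x)=\sum_Nw+o(\|w_N\|)+O(n^{-0.2}\sigma),\tag{9}$$

$$\|(u-w)_N\|\le o(|u(x)|)+C\|w_N\|/\Delta+O(n^{-0.2}\sigma).\tag{10}$$

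*Proof.* Since $Ku_S=0$, Lemma 1 gives $K_{xx}u(x)=-K_{xv}+O(n^{-0.29}\zeta)$. Apply (7) with $f=\omega_v^H(\lambda)$. On $N$ we have $|f-w|\le Cdn^{-1/3}\beta$. Since $\sum u=0$, Lemma 4 and its proof give $|\sum f|+|\sum w|\le C\sqrt n\,d\beta$. This proves (9) with last term $O(n^{-0.29}\beta)$.

Lemma 4 and the inequality $\|b\|\le\sqrt{3d}\,|u(x)|+\|u_N\|$ give (10) with the same last term. They also give $\beta\le C(\sqrt d\,\zeta+\|w_N\|)$.

It remains to bound $\beta$. By Markov's inequality, the bound $\|w_N\|_1\le n^{0.02}\|w\|_1/n$ fails with conditional probability at most $Cdn^{-0.02}$. So whp it holds for all $x\in S\setminus\{v\}$. By Lemma 4, $\|w\|_1/n\le\sigma+Cd\beta/\sqrt n$. Therefore

$$\|w_N\|_1\le n^{0.02}\sigma+n^{-0.4}\beta,\qquad \beta\le C(\sqrt d\,\zeta+n^{0.02}\sigma).$$

Since $|K_{xx}|\ge d^{-3}/2$, we obtain $|u(x)|\le n^{0.03}\sigma+n^{-0.2}\zeta$. Summing squares over at most $n^{0.01}$ vertices gives $\zeta\le n^{0.04}\sigma$. Hence $\beta\le n^{0.05}\sigma$, and all the claims follow. ∎

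### 4.3 The Landscape of an Eigenvector

#### 4.3.1 Ascent at All but Boundedly Many Vertices

If $x$ is a local maximum of height $h>0$, the nonnegative numbers $1-u(y)/h$, for $y\in N(x)$, add up to $\lambda\approx m$. The next two lemmas control the probability of such a small sum.

**Lemma 6 (Truncation inequality).** *For every $\delta>0$ there is $c>0$ such that whp the following holds for all $h\ge\sigma/d$. Put $z=(1-u/h)_+$ and $\tau=\operatorname{mean}(u/h-1)_+$. Then $\operatorname{mean}z=1+\tau$ and*

$$\operatorname{Var}z\le(1+\delta)\frac{\tau(1+\tau)}{e^\theta-1}+n^{-c}.$$

*Proof.* Let $g=1-z=\min(u/h,1)$. Since $\sum u=0$, its mean is $-\tau$, and $\tau\le d$. The function $g$ is a nondecreasing 1-Lipschitz function of $u/h$. Comparing edge by edge gives

$$\langle g,Lg\rangle\le\langle g,Lu/h\rangle=\lambda n\big(\operatorname{Var}z+\tau^2+\tau\big).\tag{11}$$

Let $\tilde g=g+\tau$ and $W=\{y:d_y<d-\delta'\Delta\}$, where $\delta'>0$ is small. By (G1) and (G2), $|W|\le n^{1-c}$ and

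$$\langle g,Lg\rangle=\langle\tilde g,M\tilde g\rangle\ge(d-\delta'\Delta-C\sqrt d)\,n\operatorname{Var}z-2\Delta\|\tilde g_W\|^2.\tag{12}$$

To bound the last term, note that $|\tilde g|\le1+\tau+u_-/h$. On $U$, the eigenvalue equation gives $u_-\le(C/\Delta)Au_-$. The rows of $A$ indexed by $W$ form a matrix of norm at most $C\sqrt d+p\sqrt{n|W|}\le C\sqrt d$. Therefore

$$\frac{\|(u_-)_{W\cap U}\|^2}{h^2}\le\frac{C\|u_-\|^2}{h^2\log n}\le\frac{Cn}{\log n}(\operatorname{Var}z+\tau^2).$$

On $S$ we use the orientation of $u$. Since $u(v)>0$, Lemma 5 gives $\|(u_-)_S\|\le\zeta\le n^{0.05}h$.

Combine (11) and (12), divide by $n\Delta$, and use $\lambda=m+o(\Delta)$. This yields

$$(1-\delta'-o(1))\operatorname{Var}z\le(1+o(1))\frac m\Delta\,\tau(1+\tau)+n^{-c}.$$

Finally, $m/\Delta=1/(e^\theta-1)$. ∎

The next lemma rests on a two-moment bound of Bennett's type [4].

**Lemma 7 (Exponential moments).** *Let $X\ge0$ have mean $1+\tau\ge1$ and variance at most $(1+\delta)\tau(1+\tau)/(e^\theta-1)$.*

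*(a) Fix $\tau_1$, and let $\delta,\kappa>0$ be small enough. If $\tau\le2\tau_1$ and $s=(1+5\kappa)\theta$, then $\mathbb Ee^{s(1-X)}\le1-c\theta\tau$.*

*(b) Fix $\delta_1>0$, and let $\tau_1$ be large enough and $\delta$ small enough. If $\tau\ge\tau_1/4$ and $s=\theta/\sqrt{\tau_1}$, then $\mathbb Ee^{s(1-X)}\le1-(1-\delta_1)\Delta/d$.*

*Proof.* The function $(1-e^{-sy})/y$ is convex and decreasing in $y$. Jensen's inequality for the size-biased law of $X$ gives, for every $y\ge\mathbb EX^2/\mathbb EX$,

$$\mathbb Ee^{-sX}\le1-(1+\tau)\frac{1-e^{-sy}}y.\tag{13}$$

For (a), put $a=(1+\delta)(e^s-1)/(e^\theta-1)=1+O(\delta+\kappa)$ and $y=1+\tau+a\tau/(e^s-1)$. Rearranging (13) gives

$$1-\mathbb Ee^{s(1-X)}\ge\frac{(1+\tau)(1-e^{-s(y-1)})-a\tau}{y}.$$

Since $s/(e^s-1)\ge1-s/2$, we have $s(y-1)\ge\alpha\tau$, where $\alpha=a+\kappa\theta$. There is $c_1=c_1(\tau_1)>0$ such that $(1+\xi)(1-e^{-\xi})\ge\xi+c_1\xi^2$ on $[0,4\tau_1]$. Taking $\xi=\alpha\tau$ shows that the numerator is at least

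$$\kappa\theta\tau+c_1\tau^2-\alpha(\alpha-1)\tau^2\ge c\tau(\theta+\tau).$$

The denominator is at most $C(\theta+\tau)/\theta$. This proves (a).

For (b), use (13) with $y=(1+\delta)(1+\tau)d/\Delta$. Since $\theta\ge\Delta/d$, we have $sy\ge\sqrt{\tau_1}/4$. Also $e^s\le1+C\Delta/(d\sqrt{\tau_1})$. The claim follows. ∎

**Theorem 1 (Uniform ascent).** *Assume (1), and fix $j\ge2$. There are constants $\kappa,\tau_1>0$, depending only on $\epsilon$, with the following property. Let $h_0$ be the largest integer power of $1+\kappa$ not exceeding $\sigma/\tau_1$. With probability tending to one as $n\to\infty$ and then $t\to\infty$, every vertex $x$ that is not $t$-low and has $u_j(x)\ge-h_0/d$ satisfies*

$$\max_{y\in N(x)}u_j(y)\ge\max\{h_0,\ (1+\kappa)u_j(x)\}.\tag{14}$$

*In particular, the number of local maxima of $u_j$ is bounded in probability.*

*Proof.* A local maximum $x$ has $\lambda u(x)=\sum_N(u(x)-u)\ge0$. So the last assertion follows from the first.

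Using (2), choose $\delta_1$ with $(1-\delta_1)\Delta\ge(1+c)\log n$. Then choose $\tau_1\ge6$, and then $\delta$ and $\kappa$, so that both parts of Lemma 7 apply. We work on the event that $v$ is $t_0$-low and $\lambda\le m+t_0/\theta$, and we take $t$ much larger than $t_0$.

A *level* is an integer power of $1+\kappa$ in $[n^{-2},2]$. There are $O(\log n)$ levels. The quantity $\tau$ of Lemma 6 lies in $[\sigma/(2h)-1,\ \sigma/(2h)]$. Thus $\tau\le\tau_1$ for $h\ge h_0$, and $\tau\ge\tau_1/3$ for $h=h_0$.

Suppose that $x$ is a counterexample, of degree $\ell$. Let $h\ge h_0$ be the least level with $u\le h$ on $N\cup\{x\}$. Then one of the following holds:

- **(a)** $u(x)\ge(1-2\kappa)h$;
- **(b)** $h=h_0$ and $u(x)\ge-h/d$.

*Step 1: Passing to a function independent of $N$.* With $z=(1-u/h)_+$, the eigenvalue equation at $x$ reads

$$\sum_Nz=\ell-(\ell-\lambda)u(x)/h.\tag{15}$$

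Hence $\|b\|\le Cdh$, and $\beta\le n^{0.05}h$ by Lemma 5. Lemma 4 and the Cauchy–Schwarz inequality give

$$\sum_{N\setminus\mathcal E^H}\frac{|u-w|}h\le o(1)+\epsilon_n\frac{\|b\|}h,\qquad\epsilon_n:=\frac C{\sqrt{\log n}}.$$

Let $\chi(\xi)=\min(\theta\xi_+^2,\xi_+)$. Every nonnegative vector $\xi$ satisfies $\|\xi\|\le1/\theta+\sum_i\chi(\xi_i)$, as one sees by splitting its entries at $1/\theta$. Since $|b|/h\le2+(z-1)_+$ on $N$ and $\epsilon_n\sqrt d\le C/\theta$, it follows that

$$\sum_{N\setminus\mathcal E^H}\frac{|u-w|}h\le\frac C\theta+\epsilon_n\sum_N\chi(z-1).\tag{16}$$

The function $\Psi(\xi)=\xi-\epsilon_n\chi(\xi-1)$ is nonnegative and 1-Lipschitz on $[0,\infty)$. For a small constant $c_0>0$, define on $H$

$$Z=n^{-c_0}+\Psi\big((1-w/h)_+\big)\,\big(1-\mathbf 1_{\mathcal E^H}\big).$$

This function depends only on $(H,v,h)$. By (16), $\sum_NZ\le\sum_Nz+C/\theta$. With (15), this gives

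$$\sum_N(1-Z)\ge\begin{cases}(1-2\kappa)(\ell-m)-C/\theta&\text{in case (a)},\\ -C/\theta&\text{in case (b)}.\end{cases}\tag{17}$$

Here and below, $C$ may depend on $t_0$ but not on $t$.

*Step 2: Moments of $Z$.* Apply Lemma 6 with $\delta/2$. It gives

$$\operatorname{mean}\chi(z-1)\le\theta(\operatorname{Var}z+\tau^2)\le C\tau+Cn^{-c}.$$

So $\Psi(z)$ has mean $1+(1-o(1))\tau+O(n^{-c})$. Its variance is at most $\operatorname{Var}z$, because $\Psi$ is 1-Lipschitz.

By Lemma 4, $\|u-w\|\le n^{0.06}h$ on $H$, and we know that $|\mathcal E^H|\le n^{0.7}$. Replacing $u$ by $w$ and setting the values on $\mathcal E^H$ to zero therefore changes the mean by $O(n^{-0.1})$, and increases the variance by at most $O(n^{-0.1})$.

Put $\tau'=\operatorname{mean}(w/h-1)_+=\tau+O(n^{-0.4})$ and $\tilde\tau=\operatorname{mean}Z-1$. For small $c_0$, we conclude that $\tilde\tau=(1+o(1))(\tau'+n^{-c_0})$, and

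$$\frac12\le\frac{\tilde\tau}{\tau'+n^{-c_0}}\le2,\qquad \tilde\tau\le2\tau_1,\qquad \operatorname{Var}Z\le(1+\delta)\frac{\tilde\tau(1+\tilde\tau)}{e^\theta-1}.\tag{18}$$

In case (b), also $\tilde\tau\ge\tau_1/4$. These are conditions on $(H,v,h)$ alone. It suffices to bound the expected number of $x$ for which (17) holds for some such triple.

*Step 3: Counting.* Fix a triple, and condition on $d_x=\ell$. In case (b), Lemma 7(b) bounds the probability of (17) by $C(1-(1-\delta_1)\Delta/d)^\ell$. The average of this over the binomial law of $\ell$ is at most $Ce^{-(1-\delta_1)\Delta}\le n^{-1-c}$. The sum over $x$, $v$ and $h$ is $o(1)$.

In case (a), put $\psi=d\theta\tilde\tau$. Lemma 7(a) bounds the probability by

$$C\exp\big(-(1+5\kappa)(1-2\kappa)\theta(\ell-m)-c\psi\big).$$

There is also a second bound. The sum in (17) has negative mean and variance at most $C\psi/\theta^2$, and the threshold exceeds $1/\theta$. So Chebyshev's inequality bounds the probability by $C\psi$. The geometric mean of the two bounds, with weights $1-\kappa$ and $\kappa$, is at most

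$$C\psi^\kappa e^{-c\psi}\,e^{-(1+\kappa)\theta(\ell-m)}.$$

Lowering $h$ by one level multiplies $\tau'$ by at least $1+\kappa$. By (18), the sum of $\psi^\kappa e^{-c\psi}$ over the levels with $\tau'>n^{-c_0}$ is therefore bounded. The other levels contribute $o(1)$. By (3), the expected number of counterexamples is at most

$$o(1)+C\sum_{\ell>m+t/\theta}\theta e^{-\kappa\theta(\ell-m)}\le o(1)+Ce^{-\kappa t}.$$

Let $t\to\infty$, and then $t_0\to\infty$. ∎

#### 4.3.2 The Profile Around a Spike

To decide which of the remaining vertices are local maxima, we need the shape of $\omega_v$ far from $v$. Put $X_y=\Delta/(d_y-m)$ for $y\in U$, and $X_y=0$ for $y\in S$. Call a self-avoiding path $y_0,\dots,y_r$ *regular* if $X_{y_1}\cdots X_{y_i}\ge\frac23$ for all $i\le r$.

**Lemma 8 (Profile).** *Fix $t$. There are random variables $\Lambda_i\ge0$ with $\mathbb E\Lambda_i\le C_t$ such that whp the following holds whenever $v$ is $t$-low, $|\lambda-m|\le t/\theta$ and $d^i\le n$. There is a vector $\Phi_i\ge0$, supported on $B_i(v)$, with*

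$$\|\Phi_i\|_1\le\Lambda_i\frac{d^i}{\Delta^i},\qquad\|\omega_v(\lambda)-\Phi_i\|^2\le\Lambda_i\frac{d^i}{\Delta^{2i}}\Big(\frac1{\log n}+\frac{d^i}n\Big).$$

*It satisfies $\Phi_i\ge\Delta^{-i}/2$ at the end of each regular path of length $i$ from $v$. Moreover, if $d^r\le n$, only $o_P(d^r)$ irregular paths of length $r$ start at $t$-low vertices. The same statements hold for $H$.*

*Proof. Step 1: An exact expansion.* Give each directed edge $(y,z)$ a weight $\gamma_{yz}$. We require $\gamma_{yz}=0$ for $z\in S$, and

$$\gamma_{yz}=\Big(d_z-\lambda-\sum_{z'\in N(z)\setminus\{y\}}\gamma_{zz'}\Big)^{-1}\qquad(z\in U).$$

These equations define a continuous map of the cube with side $[0,2/(\eta\Delta)]$ into itself. So they have a solution, by Brouwer's theorem. The inner sum is $O(1/\theta)$, and hence $\gamma_{yz}=(1+O(1/\log n))X_z/\Delta$.

The weight of a walk is the product of its edge weights. Let $\phi_i(y)$ be the total weight of the nonbacktracking walks of length $i$ from $v$ to $y$, and let $\Phi_i=\phi_0+\dots+\phi_i$. Define $\hat\phi_i$ in the same way, with $X_z$ in place of $\gamma_{yz}$. Since $i=o(\log n)$, we have $\phi_i=(1+o(1))\Delta^{-i}\hat\phi_i$ pointwise. This gives the lower bound along regular paths.

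Let $P_i(y)$ be the sum defining $\phi_i(y)$, with the last edge weight omitted. Let $Q_i(y)$ be the total weight of the nonbacktracking walks of length $i+1$ from $v$ whose penultimate vertex is $y$. On $U$, for $i\ge1$,

$$(D-\lambda)\phi_i=P_i+Q_i,\qquad A\phi_i=P_{i+1}+Q_{i-1},\qquad A\phi_0=P_1,\qquad Q_0=0.$$

Summing these identities gives, on $U$,

$$(M-\lambda)\Phi_i=Q_i+Q_{i-1}-\bar A\phi_i+p\|\Phi_{i-1}\|_1\mathbf 1.$$

Also $\Phi_i=\mathbf 1_v$ on $S$, and $0\le Q_i\le C\phi_i/\theta$. By (5),

$$\|\omega_v-\Phi_i\|\le\frac C\Delta\Big(\sqrt d\,\|\phi_i\|+\frac{\|\phi_{i-1}\|}\theta+p\sqrt n\,\|\Phi_{i-1}\|_1\Big).\tag{19}$$

Put $a_i=d^{-i}\sum_v\|\hat\phi_i\|^2$, where the sum is over $t$-low starting vertices. By (G4), $\|\phi_i\|_1\le C\sqrt{a_i}\,(d/\Delta)^i$. Since $d/\Delta\ge1+c$,

$$\|\Phi_i\|_1^2\le C(d/\Delta)^{2i}\sum_{l\le i}(\Delta/d)^{i-l}a_l.$$

So both norm bounds follow from (19), or from (4) when $i=0$, once we show that $\mathbb Ea_i\le C_t$.

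*Step 2: Weights along a subgraph.* Fix a connected graph $F$ containing $v$, with $o(\log n)$ vertices and maximum degree at most 4. Condition on $F\subseteq G$ and on $v$ being $t$-low. Further edges within $V(F)$ occur with probability $n^{-1+o(1)}$. We may ignore this event, because a product of $o(\log n)$ factors $X_y\le1/\eta$ is at most $n^{o(1)}$.

In the absence of further edges, the degrees of the vertices of $F$ are independent. For $y\ne v$ they have mean $d+O(1)$ and variance $O(d)$. For $q=1,2$,

$$X_y^q=1-q\,\frac{d_y-d}\Delta+O\Big(\frac{(d_y-d)^2}{\Delta^2}\Big),\qquad\text{so}\qquad\mathbb EX_y^q=1+O\Big(\frac1{\log n}\Big).\tag{20}$$

Doob's inequality for the normalized partial products now shows that a given path is irregular with conditional probability $o(1)$. This proves the claim about irregular paths.

*Step 3: Pairs of walks.* The quantity $\|\hat\phi_i\|^2$ is a sum over pairs of nonbacktracking walks with common endpoints. Group the pairs by shape, that is, up to relabeling. Suppose that their union $F$ has $e$ edges and cycle rank $a$. The expected number of copies of this shape rooted at a $t$-low vertex is at most $C_td^en^{-a}$.

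Only the two endpoints can be leaves of $F$, so its maximum degree is at most $2a+2$. Each step discovers a vertex, follows a known edge, or adds a new edge to a known vertex. Steps of the last kind occur $a$ times. Thus there are at most $(2i+1)^a(2a+4)^{2i}$ shapes, which is $n^{a\cdot o(1)}$ uniformly in $a\ge1$. There are four cases.

- If $a=0$, both walks are the same path. By (20), the contribution is $O(d^i)$.
- If $a=1$ and both walks are self-avoiding, the shape is determined by the lengths $l,l'$ of their common initial and final segments. Here $e=2i-l-l'$, so (20) gives a total of $O(d^{2i}/n)$.
- If $a=1$ and one walk contains the cycle, that walk covers $F$, since otherwise $F$ would have another leaf. The total is at most $d^in^{-1+o(1)}$.
- The shapes with $a\ge2$ contribute at most $d^{2i}n^{-2+o(1)}$.

Since $d^i\le n$, this gives $\mathbb Ea_i\le C_t$. ∎

We return to $u=u_j$ and $v=v_j$. By (5), $\|u-\omega_v(\lambda)\|\le2\zeta$. Hence $\sigma\le\|\Phi_r\|_1/n+(\|\omega_v-\Phi_r\|+2\zeta)/\sqrt n$, and Lemmas 5 and 8 give

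$$\sigma=O_P(\Delta^{-r})\qquad\text{whenever }d^r\le n.\tag{21}$$

#### 4.3.3 The Exact Number of Local Maxima

**Theorem 2 (Local maxima).** *Assume (1) and $\rho_n\to\infty$, and fix $j\ge2$. Whp every local maximum of $u_j$ belongs to $\{v_2,\dots,v_j\}$. In particular, whp the Fiedler vector has exactly one local maximum.*

*If also $d=O(\log n)$, then whp $v_2,\dots,v_j$ are all strict local maxima of $u_j$. In that case, for each fixed $i>j$, whp $v_i$ is a strict local minimum.*

*Proof.* The vertex $v=v_j$ is the unique global maximum, by Lemma 3. By Theorem 1, it suffices to fix $t$ and examine a $t$-low vertex $x\ne v$.

By nonresonance, there is $r$ such that $q=d^r\log n/n$ satisfies $q\to0$ and $qd\to\infty$. Put $h=\Delta^{-r}$ and $\mu=d^{r+1}/n$. Then

$$\mu\asymp q/\theta^2,\qquad\mu\log n\to\infty.$$

Apply Lemma 8 in $H$, and write $w=\Phi_r+g$. Balls in this proof are taken in $H$. We have

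$$\|g\|^2=O_P(d^rh^2/\log n).$$

By (G4) and Lemma 8, all but an $o_P(1)$ fraction of $B_r(v)$ has $\Phi_r\ge h/2$ and $w\ge h/3$. In particular, whp $\|\Phi_r\|_1\ge cd^rh$.

By Lemma 5 and (21), the mean of $w$ is $O_P(n^{-0.4}h)$. Given $H$, the expectation of $\|g_N\|^2$ is $O_P(\mu h^2/\log n)=o_P(\mu^2h^2)$. Chebyshev's and Markov's inequalities give

$$\sum_Ng=-\frac{d_x}n\|\Phi_r\|_1+o_P(\mu h),\qquad\|g_N\|=o_P(\mu h).\tag{22}$$

The terms $O(n^{-0.2}\sigma)$ in (9) and (10) are also $o_P(\mu h)$.

*Case 1: $N$ misses $B_r(v)$.* Then $w_N=g_N$. By (9), (10) and (22),

$$K_{xx}(\lambda)u(x)\le-c\mu h,\qquad\max_N|u|=o_P(\mu h)+o(|u(x)|).$$

If $x\notin\{v_2,\dots,v_j\}$, then $K_{xx}(\lambda)>0$ by Lemma 3. So $u(x)<0$, and $x$ is not a local maximum.

If $d=O(\log n)$, then $\mu\to0$, so Case 1 occurs whp. Moreover $|K_{xx}(\lambda)|=O_P(1)$, so whp $|u(x)|>\max_N|u|$. Thus $x$ is a strict local maximum if $K_{xx}(\lambda)<0$, and a strict local minimum if $K_{xx}(\lambda)>0$. With Lemma 3, this proves the second part of the theorem.

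*Case 2: $N$ meets $B_r(v)$.* This has probability $O(\mu)+o(1)$. Passing to a subsequence, we may therefore assume $\mu\ge c$, which forces $\theta\to0$. Outside an event of probability $o(1)$, some $y\in N$ has $w(y)\ge h/3$, and $N$ misses $B_{r-1}(v)$.

On $N$ we then have $w=\phi_r+g$. The vector $\phi_r+g=w-\Phi_{r-1}$ has mean at most that of $w$. Its squared norm is $O_P(d^rh^2)$, by the proof of Lemma 8. So $\|w_N\|$ and the positive part of $\sum_Nw$ are both

$$O_P(\sqrt\mu\,h)=o_P(h/\theta).$$

Suppose that $x\notin\{v_2,\dots,v_j\}$ is a local maximum, so that $u(x)\ge0$. Lemmas 2 and 3 give $0<1/K_{xx}(\lambda)=O_P(\theta)$. Then (9) gives $u(x)=o_P(h)$, while (10) gives $u(y)\ge h/3-o_P(h)$. This is a contradiction. ∎

**Theorem 3 (Resonance creates local maxima).** *Assume (1), $d=O(\log n)$ and $\rho_n=O(1)$, and fix $j\ge2$. With probability bounded away from zero, $u_j$ has a strict local maximum outside $\{v_2,\dots,v_j\}$.*

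*Consequently, under (1) and $d=O(\log n)$, the Fiedler vector has exactly one local maximum whp if and only if $\rho_n\to\infty$.*

*Proof.* Choose $r$ with $\mu=d^{r+1}/n\asymp1$, and put $h=\Delta^{-r}$. Condition on $d_x=\ell:=m+C_1$, where $C_1$ is a large integer. Whp properties of $G$ that do not depend on the labeling remain whp under this conditioning. This follows from the Cauchy–Schwarz inequality, since the number of vertices of degree $\ell$ has mean of order one and bounded second moment.

For suitable constants, the following hold with probability at least $\frac12$ over $H$. Its $j-1$ smallest values $\nu_s^H$ lie within $C_1/2$ of $m$, and the vertex $v=v_j^H$ has $\|\Phi_r\|_1\le C_2d^rh$.

On this event, Lemmas 1–3 show that whp $v=v_j$, $x\notin\{v_2,\dots,v_j\}$, and $1\le K_{xx}(\lambda)\le2C_1$. By Lemma 8 and Markov's inequality, there is also $C_3$ such that whp the set

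$$B'=\{y:h/2\le\Phi_r(y)\le C_3h\}$$

has size of order $d^r\asymp n/d$.

Fix an integer $i$. With conditional probability at least $c(i)>0$, the set $N$ has exactly $i$ points in $B'$ and no other point in $B_r(v)$. The estimate (22) remains valid, because it used only $q=O(1)$ and $\mu\log n\to\infty$. So (9) and (10) give

$$u(x)\ge\frac{(i/2-C)h}{2C_1},\qquad\max_Nu\le(C_3+o(1))h+o(u(x)),$$

where $C$ does not depend on $i$, and $i>2C$. For large fixed $i$, the vertex $x$ is a strict local maximum.

Thus the number of such local maxima of degree $\ell$ has mean at least $cn\pi_\ell\ge c'$. Its second moment is bounded, so it is positive with probability bounded away from zero. The last assertion follows from Theorem 2 by taking subsequences. ∎

### 4.4 Results on Hitting Times

**Theorem 4 (Hitting time of Algorithm 1).** *Assume (1) and $\rho_n\to\infty$. Whp, Algorithm 1 applied to $u_2$ has $T_{hit}\le C\log n$ from every starting vertex, where $C$ depends only on $\epsilon$.*

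*Proof.* By Theorem 2, the value increases strictly until the algorithm reaches $v_2$. The average of $u_2$ over $N(x)$ is $(1-\lambda_2/d_x)u_2(x)$, and $\lambda_2/d_x\ge c$. So negative values shrink geometrically. Since $h_0/d\ge n^{-2}$, the value is at least $-h_0/d$ after $O(\log n)$ moves.

From then on, (14) applies at every vertex visited, with $O_P(1)$ exceptions. Since $\max u_2=1$, only $O(\log n)$ further moves are possible. ∎

**Theorem 5 (Expected hitting time of Algorithm 2).** *Assume (1), and fix $k\ge2$ and $\delta>0$. Whp $G$ has the following property. For every $\delta$-peaked $k$-smooth function and every starting vertex, Algorithm 2 satisfies*

$$\mathbb ET_{hit}\le Cd\log n.$$

*Proof.* We may assume that $f=\sum_{l=2}^k\alpha_lu_l$ with $\max_l|\alpha_l|=1$. By Lemma 3, $\|f-\sum_l\alpha_l\mathbf 1_{v_l}\|=o(1)$. Since $f$ is $\delta$-peaked, its maximum is attained at some $v_j$ with $\alpha_j\ge\delta/2$.

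Let $r$ be the largest integer with $d^r\le n/\log d$. We show that the second phase of the algorithm leads to $v_j$ from most of $B_r(v_j)$. Write $\Phi_i^l$ for the vectors of Lemma 8 associated with $v_l$ and $\lambda_l$. For $0\le i<r$, define two sets, neither of which depends on $f$.

Let $E_i$ consist of the vertices at which $|u_l-\Phi_i^l|>\delta\Delta^{-i}/(10k)$ for some $2\le l\le k$. By Lemma 5 and (21), $\|u_l-\omega_{v_l}(\lambda_l)\|=O_P(n^{0.04}\Delta^{-r})$. Together with Lemma 8, this gives

$$\sum_{i<r}d^{-i}|E_i|=O_P\Big(\frac r{\log n}+\frac{d^r}n\Big)=o_P(1).$$

Let $Y_i$ consist of the vertices at distance $i+1$ from $\{v_2,\dots,v_k\}$ that have at least two neighbors at distance $i$ from this set. The expected number of $(k-1)$-tuples of $t$-low vertices is bounded. Explore by breadth-first search from such a tuple, conditioned on its degrees, and stop if the upper bound in (G4) fails. An unexplored vertex has two neighbors in layer $i$ with probability $O((pd^i)^2)$. Hence

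$$\sum_{i<r}d^{-i-1}|Y_i|=O_P(d^r/n)=o_P(1).$$

Remove the following vertices from $B_r(v_j)$:

- those within distance $r-1$ of $\{v_2,\dots,v_k\}$;
- those within distance $r-i$ of $E_i$, or within distance $r-i-1$ of $Y_i$, for some $i<r$;
- the endpoints of irregular paths of length $r$ from $v_j$.

By (G4) and Lemma 8, this removes $o_P(d^r)$ vertices. So whp at least $cd^r\ge cn/(d\log d)$ remain.

Let $y_r$ be a remaining vertex, and let $v_j=y_0,\dots,y_r$ be a shortest path. This path is regular, and it is the only shortest path from $\{v_2,\dots,v_k\}$ to $y_r$. Consequently, on $N(y_{i+1})$ all the vectors $\Phi_i^l$ vanish, except that $\Phi_i^j(y_i)\ge\Delta^{-i}/2$. No neighbor of $y_{i+1}$ lies in $E_i$. Hence every other neighbor $y$ of $y_{i+1}$ satisfies

$$f(y_i)\ge\Big(\frac14-\frac1{10}\Big)\delta\Delta^{-i}>\frac{\delta\Delta^{-i}}{10}\ge f(y).$$

Started at $y_r$, the second phase therefore reaches $v_j$ in $r\le r_0$ moves.

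By (G1) and (G2), the nontrivial eigenvalues of the simple random walk are $O(d^{-1/2})$ in absolute value. After $r_0$ steps, the walk is thus at each vertex with probability at least $c/n$, whatever its start. Each round of the algorithm succeeds with probability at least $c/(d\log d)$ and takes $O(\log n/\log d)$ moves. ∎

For $d=O(\log n)$, Theorem 5 gives $O(\log^2n)$ moves. Running the algorithm on both $f$ and $-f$ finds the maximum of $|f-\operatorname{mean}f|$ for *every* $k$-smooth $f$. The experiments of [12] use independent standard Gaussian coefficients. By Lemma 3, such a function is $\delta$-peaked with probability tending to $1-2^{1-k}$, as $n\to\infty$ and then $\delta\to0$.

## 5 Discussion

On a sparse Erdős–Rényi graph, a low Laplacian eigenvector is easy to climb in the direction of its spike. Inequality (14) plays the role of a gradient domination condition. It holds outside a bounded set of vertices and gives geometric progress. The landscape is not symmetric: for nonresonant $d=O(\log n)$, the Fiedler vector has one local maximum and an unbounded number of local minima.

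We have not determined the cost of maximizing functions that are not peaked, such as $-u_2$. Nor have we counted the local maxima of general combinations of eigenvectors. Theorem 5 avoids this count by bounding the basin of the global maximum from below.

The range of parameters also leaves questions. Our proofs take $j$ and $k$ fixed. They use $d=n^{o(1)}$ to discard sets of size $n^{1-c}$, so denser graphs need another argument. We have shown that nonresonance is necessary only when $d=O(\log n)$.

Finally, the algorithms compare function values that are polynomially small in $n$. It would be useful to know how much observation noise they can tolerate.
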